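# Symmetric Allocations Minimize the Expected Recovery Delay for All Large Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data object of unit size is encoded over $n$ mobile nodes under a total storage budget $T$. A collector meets the nodes at independent exponential times of a common rate and recovers the object once it has gathered one unit of data. Leong, Dimakis, and Ho conjectured that the expected recovery delay is always minimized by a *symmetric* allocation, in which the nonempty nodes hold equal amounts. We prove this conjecture for every $n$ and every contact rate, provided that $T$ exceeds an absolute constant. For these budgets we obtain the optimal delay in closed form. We also show that coding beats replication exactly when the fractional part of $T$ is at least $1/2$ and $n\ge 2\lfloor T\rfloor+1$. The analogous conjecture for exponential moments of the delay is false.

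## I. Introduction

Consider $n$ storage nodes, of which node $i$ holds an amount $x_i\ge0$ of coded data, with $\sum_i x_i\le T$. A data collector first meets node $i$ at time $W_i$, where the $W_i$ are independent and exponential with rate $\lambda$. With a suitable MDS or random linear code, any one unit of stored data determines the object. The recovery delay is therefore
$$D=\min\Big\{t:\sum_{i:\,W_i\le t}x_i\ge1\Big\}.$$

Leong, Dimakis, and Ho [1] introduced the problem of minimizing $\mathbb E[D]$. They optimized over symmetric allocations and conjectured, from numerical evidence, that no other allocation does better. The objective is a discontinuous function of the allocation, and its minimum jumps at infinitely many budgets between two consecutive integers when $n$ is unrestricted.

### A. Our Contribution

We prove the conjecture for all $T\ge T_0$, where $T_0$ is an absolute constant. There is no restriction on the fractional part of $T$ or on the number of nodes. The result includes the case in which too few nodes are available for the code that the budget would otherwise favor. We have not computed $T_0$, and our proof does not cover smaller budgets.

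The conjecture has little room to spare. For some parameters a nonsymmetric allocation ties with the best symmetric one, and it is strictly better for a collector that is averse to long delays.

The proof shows that an allocation faster than every symmetric one would put almost all of its data on nodes of nearly equal size. We then exclude such allocations by exact comparisons, since arbitrarily rare events can decide which of two similar allocations is faster.

### B. Other Related Work

Maximizing the recovery probability at a fixed deadline is a different problem, in which symmetric allocations can be suboptimal [2]. Its variants are tied to the conjectures of Erdős and Samuels [3], and a proof of the latter has recently been given by Ling [4]. We do not use these results. Müller and Šebek [5] study the same stopping time as a weighted coupon collector problem and prove first-order limit theorems for it.

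Our extremal allocations correspond to Kleitman's families without $s$ pairwise disjoint sets [6]. Their closest competitor corresponds to a family of Frankl and Kupavskii [7]. Lemma 2 is a weighted form of Frankl's inequality for the binomial norm [8]. We also adapt Lorden's bound on overshoots [9], the tensorization of maximal correlation [10], and the use of consecutive windows in Katona's proof of the Erdős–Ko–Rado theorem [11]. The pivot probabilities below are Shapley–Shubik indices [12].

The results are stated in Section II and proved in the appendix.

## II. Theoretical Analysis

We assume $1\le T\le n$ and write
$$a=\lfloor T\rfloor,\qquad s=a+1,\qquad \delta=s-T,$$
$$k=\min\Big\{\Big\lfloor\frac1\delta\Big\rfloor,\Big\lfloor\frac{n+1}{s}\Big\rfloor\Big\},\qquad K=k+1,\qquad m=sk-1 .$$
By the definition of $k$,
$$\delta\le 1/k,\qquad\text{and either }\ \delta>1/K\ \text{ or }\ n\le sK-2. \tag{1}$$
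Let $H_j$ be the $j$th harmonic number and $\psi$ the digamma function. Put $\mathcal E(t)=\psi(st)-\psi(at)$, so that $\mathcal E(k)=H_{sk-1}-H_{ak-1}$.

### A. The Optimal Allocation

The budget suffices to store $1/k$ in each of $m\le n$ nodes. The collector then needs any $k$ of these nodes, and its expected delay is $\mathcal E(k)/\lambda$.

**Theorem 1.** *There is an absolute constant $T_0$ such that, for all $T\ge T_0$, $n\ge T$ and $\lambda>0$, every allocation satisfies*
$$\mathbb E[D]\ \ge\ \frac1\lambda\sum_{j=ak}^{sk-1}\frac1j .$$
*Hence the symmetric allocation with $m$ nonempty nodes is optimal among all allocations.*

The sum decreases strictly with $k$ [1, Lemma 2], and $k=1$ is replication. This gives the following.

**Corollary 1.** *For $T\ge T_0$, uncoded replication is optimal if and only if $T-\lfloor T\rfloor<1/2$ or $n\le2\lfloor T\rfloor$.*

The theorem does not extend to other convex costs of delay.

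**Proposition 1.** *Let $a\ge2$, $T=a+\frac12$ and $n=2a$. The allocation $(1,\frac12,\dots,\frac12)$ has the same expected delay as replication. For $0<\theta<a$, it has a strictly smaller value of $\mathbb E[e^{\theta\lambda D}]$ than every symmetric allocation.*

### B. Two General Inequalities

From now on $\lambda=1$. Truncating entries at $1$ and then raising entries cannot increase $D$, so we assume that $x_i\le1$ and $\sum_ix_i=T$. We call $x_i$ the *weight* of node $i$ and write $y(A)=\sum_{i\in A}y_i$. A set *wins* if its weight is at least $1$, and *loses* otherwise.

The order of contact $v_1,\dots,v_n$ is a uniform permutation. Let $S$ be its shortest winning initial segment. We use the following notation:

- $N=|S|$, and $N_M=|S\cap M|$ for a set $M$ of nodes.
- The *pivot* $e$ is the last node of $S$.
- The *overshoot* is $R=x(S)-1$.
- The *deficit* $Y=x_e-R$ is the weight still missing just before the pivot.

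A subscript $z$ replaces the threshold $1$ by $z$. An asterisk refers to the reversed permutation.

**Lemma 1.** *For every $y\ge0$, with $0/0=0$,*
$$\mathbb E[D]\ge\mathbb E\sum_{j=1}^N\frac{y_{v_j}}{y([n])-y(\{v_1,\dots,v_{j-1}\})}.$$
*In particular, if $|M|=h$, then $\mathbb E[D]\ge\Phi_h(\mathbb E N_M)$, where $\Phi_h$ is the piecewise linear interpolation of $j\mapsto H_h-H_{h-j}$.*

Next, cut the permutation from the left into *blocks* $B_1,\dots,B_a$, each the shortest possible winning segment. If the nodes run out, the current block is incomplete and the later ones are empty. Let $Q$ be the remaining segment, and call $V=S^*\setminus Q$ the *overlap*.

**Lemma 2.** *For $y\ge0$ and $1-\delta<z\le1$,*
$$a\,\mathbb E\,y(S)\ge y([n])-\mathbb E\,y(Q),\tag{2}$$
$$a\,\mathbb E\,y(S)+\mathbb E\,y(S_z)\ge y([n])+\mathbb E\,y_{e_z},\tag{3}$$
$$s\,\mathbb E\,y(S)\ge y([n])+\mathbb E\,y(V).\tag{4}$$

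### C. Structure of a Faster Allocation

If Theorem 1 fails, there is a sequence of allocations with $s\to\infty$ and $\mathbb E[D]<\mathcal E(k)$. We call it a *bad sequence*. Asymptotic notation refers to this sequence, and we pass to subsequences freely. The abbreviation w.h.p. means with probability $1-o(1)$.

Put $U_i=1-e^{-W_i}$, so that the $U_i$ are independent and uniform on $[0,1]$. Define
$$L_z=U_{e_z},\qquad \mu(z)=\mathbb E L_z,\qquad u=\frac1T\sum_ix_i^2,\qquad \Omega=s\,\mathbb E R ,$$
with $L=L_1$ and $\mu=\mu(1)$. A node is *typical* if $|x_i-u|\le s^{-1/4}u$.

**Lemma 3.** *Along a bad sequence the following hold.*

*(a) $\Omega+\delta\le(1+o(1))(u+1/k)/2$, and $\Omega=O(u)$.*

*(b) $\sum_ix_i|x_i-u|=O(u\sqrt s)$. In particular, the atypical nodes have total weight $o(T)$.*

*(c) W.h.p. the pivot is typical and $Y=(1+o(1))u$.*

*(d) $s\mu\to1$, and $u+2T(\mu-\mu(z))\le(1+o(1))/k$ for $1-\delta<z\le1$.*

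By (1), Theorem 1 follows from the next three statements.

**Proposition 2.** *No bad sequence has $k=1$.*

**Proposition 3.** *No bad sequence has $k\ge2$ and $\delta>1/K$.*

**Proposition 4.** *No bad sequence has $k\ge2$ and $n\le sK-2$.*

## III. Conclusion

For all sufficiently large budgets, the expected recovery delay is minimized by a $k$-out-of-$(sk-1)$ code with equal shares. The conjecture of [1] is not settled here for $T<T_0$. Lemmas 1 and 2 hold for every budget and may help with that range. Nonuniform contact rates are another natural direction.

## Appendix: Proofs of Theorems

### A. Proofs of Lemmas 1 and 2 and Proposition 1

*Proof of Lemma 1.* Given $v_1,\dots,v_{j-1}$, the wait for the next new node has mean $1/(n-j+1)$. The $j$th summand has the same conditional mean, or is zero. For $y=\mathbf 1_M$ the sum equals $H_h-H_{h-N_M}$, and Jensen's inequality applies. ∎

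*Proof of Lemma 2.* Given $B_1,\dots,B_{t-1}$, the other nodes are in uniform order. Thus $B_t$ has the law of the block cut from their right end, which is contained in $S^*$. Hence $\mathbb E\,y(B_t)\le\mathbb E\,y(S)$, which gives (2). Since $x(Q)\le1-\delta<z$, the segment $S_z^*$ contains $Q$ and has its pivot outside $Q$. This gives (3) and (4). ∎

*Proof of Proposition 1.* The stated allocation has
$$\mathbb E[D]=\frac1n+\frac{n-1}n\cdot\frac1{n-1}=\frac1a,\qquad \mathbb E e^{\theta D}=\frac{n^2-n-\theta}{(n-\theta)(n-1-\theta)}.$$
Replication on $a$ nodes gives $\mathbb E e^{\theta D}=n/(n-2\theta)$. Over a common positive denominator, the first value minus the second has numerator $\theta^2(2-n)<0$. A symmetric allocation on at most $a$ nodes is no better than replication. One on more than $a$ nodes always needs at least two contacts, so it is stochastically slower than the stated allocation. ∎

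### B. Estimates for an Arbitrary Allocation

The estimates below hold as $s\to\infty$, uniformly for $z\le1$. They remain valid after deleting nodes of bounded total weight, with $T$ replaced by the remaining weight and the original $u$. Time is measured by the $U_i$ unless stated otherwise. A superscript $-i$ means that node $i$ is deleted, and $L_z=0$ for $z\le0$.

*Inclusion probabilities.* Node $i$ lies in $S_z$ when $U_i<L_z^{-i}$. It is the pivot when $L^{-i}_{z-x_i}<U_i<L_z^{-i}$. Integrating over $U_i$ gives
$$\mathbb P(i\in S_z)=\mu^{-i}(z)=\mu(z)+\mathbb E[L_z;\,e_z=i],\qquad \mathbb P(e_z=i)=\mu^{-i}(z)-\mu^{-i}(z-x_i).$$
Consequently,
$$\mathbb E\,y(S_z)=\mu(z)\,y([n])+\mathbb E[L_z\,y_{e_z}].\tag{5}$$
In particular $T\mu\le1+\mathbb ER\le2$. Markov's inequality gives $\mathbb P(L\le p)\le pT$. Reflecting the contacts that follow $L_z$, as in Lemma 2, shows that $\mu$ is subadditive.

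The indicators of nodes falling into disjoint time intervals are negatively associated [13]. Therefore $\mathbb P(L_z>p+p')\le\mathbb P(L_z>p)\,\mathbb P(L_z>p')$. It follows that $\mathbb EL_z^2\le2\mu(z)^2$ and that $sL$ has uniformly exponential tails. With $p_0=s^{-3/4}$, the probability $\mathbb P(L>p_0)$ is smaller than every power of $1/s$. Since $\mathbb E[L_z;e_z=i]\le\frac12\mathbb E(L_z^{-i})^2$, we also get
$$\mathbb P(i\in S_z)=(1+O(1/s))\,\mu(z).\tag{6}$$

*Overshoots.* Following Lorden [9], put $g(z)=T\mu(z)-z$. This function is subadditive, and $g(z)\le\mathbb ER_z$ by (5). Thus
$$z\,g(z)\le2\int_0^z\mathbb ER_v\,dv=\mathbb E\sum_{i\in S_z}x_i^2-\mathbb ER_z^2 .$$
If $g(z)>0$, then (6) bounds the right side by $(1+O(1/s))\,u\,(z+g(z))-g(z)^2$. Hence
$$T\mu(z)\le z+(1+O(1/s))\,u.\tag{7}$$
Subadditivity gives $\mathbb P(e_z=i)\le\mu^{-i}(x_i)$, and so
$$\mathbb P(e_z=i)\le\frac{2(x_i+u)}T,\qquad \mathbb E\,x_{e_z}=O(u),\qquad \mathbb E[Lx_e]=O(s^{-3/4}u).\tag{8}$$
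For the last bound, split at $L=p_0$. On $\{L>p_0\}$, apply the middle bound to the nodes not yet contacted at time $p_0$.

*Correlation.* Suppose $f$ depends only on the contacts in $[0,p_0]$ and $f'$ only on those in $[1-p_0,1]$. Put $\rho=p_0/(1-p_0)$. Then
$$|\mathrm{Cov}(f,f')|\le\rho\sqrt{\mathrm{Var}f\,\mathrm{Var}f'},\qquad \mathrm{Cov}(f,f^*)\le\rho^2\,\mathrm{Var}f,\tag{9}$$
where $f^*$ is the mirror image of $f$.

To see this, let $\chi,\chi^*$ be the standardized indicators of the two intervals. For one node, direct calculation gives $\mathrm{Cov}(f,f')=-\rho\,\mathbb E[f\chi]\,\mathbb E[f'\chi^*]$. Taking tensor products gives
$$\mathrm{Cov}(f,f')=\sum_{A\ne\emptyset}(-\rho)^{|A|}\,\mathbb E[f\chi_A]\,\mathbb E[f'\chi_A^*].$$
Both claims follow from Bessel's inequality, because the terms with $|A|=1$ are nonpositive when $f'=f^*$.

*The target value.* The function $z\psi'(z)$ has derivative $-(1+o(1))/(2z^2)$ as $z\to\infty$. The mean value theorem gives
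$$\mathcal E'(t)=-\frac{1+o(1)}{2s^2t^2}\qquad(t\ge1/2).\tag{10}$$

### C. Proof of Lemma 3

*(a)* Apply Lemma 1 with $y=x$, and compare the sum with $\int_0^{1+R}dz/(T-z)$:
$$\mathbb E[D]\ge\ln\frac T{T-1}+\frac{\mathbb ER}T-\frac{\mathbb E\sum_{i\in S}x_i^2}{2(T-2)^2}.$$
By (6), the last numerator is at most $(1+O(1/s))\,u\,(1+\mathbb ER)$. Convexity of $1/j$ gives $\mathcal E(k)\le\ln\frac{T'}{T'-1}$ with $T'=s-\frac1{2k}$. Therefore
$$(1-o(1))\,\Omega\le(1+o(1))\frac u2+(1+o(1))\Big(\frac1{2k}-\delta\Big).$$
The first claim follows because $\delta\le1/k$. If $\delta>1/K$, the last term is negative. Otherwise (1) gives $1/k=O(T/n)=O(u)$. In both cases $\Omega=O(u)$.

*(b)* Conditioning on the other nodes,
$$\mathbb E[R;\,e=i]=\int_0^{x_i}\big(\mu^{-i}(1)-\mu^{-i}(1-v)\big)\,dv .$$
By (5), (7) and (8), the integrand is at least $(v-u')_+/T$ for some $u'=(1+O(s^{-3/4}))u$. Summing over $i$ gives
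$$\sum_i(x_i-u')_+^2\le2T\,\mathbb ER=O(u).$$
By Cauchy–Schwarz, $\sum_ix_i(x_i-u)_+=O(u\sqrt s)$. Since $\sum_ix_i(x_i-u)=0$, the claim follows.

*(c)* In this part we use the exponential clocks $W_i$. Let $\tau$ be the first time at which the missing weight is at most $3u/2$. By (8) and (b), w.h.p. the missing weight at $\tau$ is at least $0.4u$. There remain $(1+o(1))T/u$ typical nodes. Let $E_1,E_2$ be the successive waits for the next two of them. The atypical weight collected during $E_1$ has mean $o(u)$, so w.h.p. recovery does not occur earlier than $\tau+E_1$.

Let $\sigma$ be the time after $\tau$ that the atypical nodes need in order to cover the missing weight, if the next typical node is credited in advance. Given the state at $\tau$, this time is independent of $E_1,E_2$. If $E_1+E_2<\sigma$, then the second typical node is the pivot and $R\ge u/3$. Moreover,
$$\mathbb P(E_1+E_2<\sigma)\ge\mathbb P(E_1<\sigma/2,\ E_2<\sigma/2)\ge\big(\tfrac14-o(1)\big)\,\mathbb P(E_1<\sigma)^2 .$$
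Since $\mathbb ER=o(u)$, we get $\mathbb P(E_1<\sigma)\to0$. Thus w.h.p. the first typical node after $\tau$ is the pivot, and $Y=x_e-R=(1+o(1))u$.

*(d)* Add an empty node and apply (3) to its indicator. This gives $s\mu\ge1+\mu-\mu(z)$. In particular $s\mu\ge1$, while $T\mu\le1+o(1)$. Multiplying by $T$ and using (5),
$$\Omega+\delta\ge s\,\mathbb E[Lx_e]+T(\mu-\mu(z)).$$
By (c) and the uniform integrability of $sL$, the first term on the right is at least $(1-o(1))u$. Now apply (a). ∎

A node that is smaller than the deficit adds to the overshoot without speeding up recovery. The next lemma makes this quantitative.

**Lemma 4.** *Along a bad sequence, let $\Lambda$ be a set of nodes.*

*(i) If $|\Lambda|=O(1)$, then $\Omega\ge\sum_{f\in\Lambda}x_f\,\big(s\,\mathbb E[L;\,Y>x_f]-o(1)\big)$. Hence, for fixed $c>0$, only $O(1)$ nodes satisfy both $x_f\ge cu$ and $\mathbb P(Y>x_f)\ge c$.*

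*(ii) If $|\Lambda|\le s$ and all weights in $\Lambda$ are at most $3u/4$, then $x(\Lambda)\le(1+o(1))\,\Omega$.*

*Proof.* Let $L',Y'$ refer to the system without $\Lambda$. If the nodes of $\Lambda$ contacted before $L'$ weigh less than $Y'$ in total, they leave the pivot unchanged and their weight is added to the overshoot.

(i) The probability that $f$ is the only such node and $Y'>x_f$ is at least $\mathbb E[L;\,Y>x_f,\ S\cap\Lambda=\emptyset]$. By (6), dropping the last condition changes this by $o(1/s)$. The second assertion follows from $\Omega=O(u)$ and $\mathbb P(L\le p)\le pT$.

(ii) Since $\Omega=O(u)$, it suffices to treat subsets of weight $O(u)$. Given $L'$, no node of $\Lambda$ precedes it with probability at least $(1-L')^s$, and $sL'$ is tight. So Lemma 3(c) gives $Y'\ge0.9u$ w.h.p. For $f\in\Lambda$, the other nodes of $\Lambda$ that precede $L'$ have conditional mean weight $O(uL')$. Since $\mathbb EL'\ge\mu$, the weight $x_f$ is added to the overshoot with probability at least $(1-o(1))/s$. ∎

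### D. Proof of Proposition 2

Here $\mathcal E(1)=1/a$. Suppose that $x_i\ge z$ for some $z\in(1-\delta,1]$. Then $i$ belongs to $S_z$ only as its pivot, so (3) gives $a\,\mathbb P(i\in S)\ge1$. Lemma 1 with $M=\{i\}$ then gives $\mathbb E[D]\ge1/a$.

If $n\le2a$, we may therefore assume that all $x_i<1$. Then $N\ge2$ and $\mathbb E[D]\ge\frac1n+\frac1{n-1}>\frac1a$.

By (1), it remains to treat $\delta>1/2$, with all $x_i<1/2$. Let $u\to u_0$. The overshoot and the atypical weight in $S$ both have mean $o(1)$. So either $u_0=0$, or $u_0=1/j$ for an integer $j\ge2$ and w.h.p. $S$ contains exactly $j$ typical nodes.

**The case $j=2b$.** Let $p$ be the probability that the weight collected up to and including the $b$th typical node is less than $1/2$. Restart all exponential clocks at that contact. W.h.p. the first $b$ typical nodes of the restarted process are new. Thus, with probability at least $p^2-o(1)$, the $j$th typical node does not complete recovery. By Lemma 3(c), $p\to0$.

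Hence w.h.p. $S_{1/2}$ contains at most $b-1$ typical nodes before its pivot. Now (3), with $y=x$ and $z=1/2$, gives $\Omega+\delta\ge\frac12+u_0-o(1)$. This contradicts Lemma 3(a).

**The case $u_0=0$ or $j$ odd.** Now $u_0\le1/3$. Put
$$\varphi_i=\mathbb P(e_{1/2}=i),\qquad q=\sum_i\varphi_i^2,\qquad \pi=\mathbb E\,\varphi(S),\qquad F_t=\varphi(\{v_1,\dots,v_t\}).$$
We first show that
$$\mu\ge2\mu(\tfrac12)-q-o(a^{-2}).\tag{11}$$

Let $w_i=L^{-i}_{1/2}-L^{-i}_{1/2-x_i}$. Given the other nodes, $w_i$ is the probability that $e_{1/2}=i$. After this pivot, more than $\frac12-x_i$ is still missing. Reflecting the remaining contacts gives
$$\mu\ge\mu(\tfrac12)+\mathbb E\big[L^*_{1/2}-w^*_{e_{1/2}}\big]=2\mu(\tfrac12)-\sum_i\mathbb E[w_iw_i^*].$$
Replace $w_i$ by the length of the part of its interval that lies in $[0,p_0]$, and do the same for $w_i^*$. This changes the sum by at most $2\,\mathbb P(L>p_0)$. By (9), the new $i$th term is at most $\varphi_i^2+\rho^2p_0\varphi_i$. Since $\rho^2p_0=O(s^{-9/4})$, (11) follows.

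Next we record some limits. By (8), $a\varphi_i=O(1)$ uniformly. We claim that, with the random quantities converging in probability,
$$aq\to u_0,\qquad a\varphi_e\to u_0,\qquad a^2\,\mathbb E[L_{1/2}\,\varphi_{e_{1/2}}]\to\frac{u_0(1+u_0)}2,$$
$$a^3\sum_{t\le N}\varphi_{v_t}F_{t-1}^2\to\frac{(1-u_0)(2-u_0)}6 .\tag{12}$$

Suppose $j=2b+1$. W.h.p. the levels $\frac12-x_i$ and $\frac12$, for typical $i$, are reached at the $b$th and $(b+1)$th typical nodes. Hence $a\varphi_i\to u_0$ uniformly over typical $i$, and the atypical nodes have total $\varphi$-weight $o(1)$. This gives (12).

Suppose $u_0=0$. Then (8) shows that $a\,\mathbb E\varphi_{e_z}=O(u)$ for every $z$, which gives the first three limits. Chebyshev's inequality gives $aL\to1$ and $aF_N\to1$. Also $a^2\,\mathbb E\sum_{i\in S}\varphi_i^2=O(aq)\to0$. So the last expression in (12) is a Riemann sum tending to $1/3$.

Apply (3) with $y=\varphi$ and $z=1/2$. By (5), it reads
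$$a\pi+\mu(\tfrac12)+\mathbb E[L_{1/2}\,\varphi_{e_{1/2}}]\ge1+q .$$
Also $\mu=\pi-\mathbb E[L\varphi_e]=\pi-(u_0+o(1))/a^2$. With (11) and (12), we obtain
$$\big(a+\tfrac12\big)\pi\ge1+\frac q2-\frac{u_0^2+o(1)}{2a^2}.\tag{13}$$

Now apply Lemma 1 with $y=\varphi$, using $1/(1-F)\ge1+F+F^2$. By (5) and (12),
$$\mathbb E\sum_{i\in S}\varphi_i^2=q\pi+\mathbb E[L\varphi_e(\varphi_e-q)]=q\pi+o(a^{-3}).$$
Therefore
$$\mathbb E\sum_{t\le N}\varphi_{v_t}F_{t-1}=\tfrac12\,\mathbb E\Big[F_N^2-\sum_{i\in S}\varphi_i^2\Big]\ge\tfrac12\pi(\pi-q)-o(a^{-3}).$$
Fatou's lemma now gives
$$\mathbb E[D]\ge\pi+\frac{\pi(\pi-q)}2+\frac{(1-u_0)(2-u_0)-o(1)}{6a^3}.$$
The right side increases with $\pi$. Put $v=aq$. By (13),
$$\pi\ge\frac1a-\frac{1-v}{2a^2}+\frac{1-u_0-2u_0^2-o(1)}{4a^3}.$$
On substitution the terms of order $a^{-2}$ cancel exactly, and
$$\mathbb E[D]\ge\frac1a+\frac{1-7u_0^2-o(1)}{12a^3}>\frac1a .$$
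This is a contradiction. ∎

### E. Proof of Proposition 3

Call a node *heavy* if $x_i\ge1/K$, and *light* otherwise. Since $x(Q)<k/K$, the segment $Q$ contains at most $k-1$ heavy nodes. If $M$ is a set of $m$ heavy nodes, then (2) gives $\mathbb EN_M\ge k$, and Lemma 1 gives $\mathbb E[D]\ge\mathcal E(k)$. So the number $h$ of heavy nodes is at most $m-1$.

Let $\Gamma$ be the expected number of typical nodes in $S\setminus S_{k/K}$. By (5),
$$\Gamma\le(1+o(1))\,\frac Tu\,\big(\mu-\mu(k/K)\big)+o(1).$$
Let $Ku\to v$ and $K/k\to\kappa\le3/2$. Parts (a) and (d) of Lemma 3 give
$$K\Omega+1\le\frac{v+\kappa}2+o(1),\qquad v(1+2\Gamma)\le\kappa+o(1).\tag{14}$$
In particular $1/2\le v\le3/2$. Also $\Gamma\ge\mathbb P(Y\le1/K)-o(1)$.

**Step 1: $v\ge1$.** If $v<1$, then $\Gamma\ge1-o(1)$. So (14) forces $v=1/2$, $k=2$ and $\Gamma\to1$. Then $u\to1/6$, and w.h.p. $S$ consists of six runs, each ending in its only typical node.

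Given the set $S$ with $R<u/2$, all orders ending in a typical node are equally likely. The runs are therefore exchangeable. With probability at least $1/3$, the last two runs weigh at most $x(S)/3$, and level $2/3$ is reached before them. Hence $\Gamma\ge4/3-o(1)$, a contradiction.

**Step 2: every light node has weight at most $0.9/K$.** Suppose that $0.9/K<x_f<1/K$. If $v>1$, then $Y>x_f$ w.h.p. Lemma 4(i) gives $K\Omega\ge0.9-o(1)$, whereas (14) gives $K\Omega\le\frac12+o(1)$.

If $v=1$, then (14) gives $K\Omega\le\frac14+o(1)$ and $\mathbb P(Y\le1/K)\le\frac14+o(1)$. Since $\mathbb E(sL)^2\le2+o(1)$, Cauchy–Schwarz and Lemma 4(i) give
$$K\Omega\ge0.9\,(1-2^{-1/2})-o(1)>0.26 .$$
This is again a contradiction.

**Step 3: the overlap almost always contains a heavy node.** By Steps 1 and 2, the typical nodes are heavy. Lemma 3(d) then gives $h=(1-o(1))m$. By Lemma 4(i), only $O(1)$ light nodes have weight at least $0.1/K$. Call these *medium*, and call the other light nodes *small*.

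Let the light nodes have total weight $\nu m/K$. Lemma 3(b) and $KT<m+s$ give
$$\nu=O(s^{-1/2}),\qquad \nu\le(m-h+s)/m .$$

Let $\varepsilon_0$ be the probability that $V$ has no heavy node. On this event, read the reversed permutation starting from $e^*_{k/K}$. The light nodes met before the first heavy one weigh more than $1/K$.

Condition on the nodes preceding $e^*_{k/K}$. At least $h-k$ heavy nodes remain. The first node is uniform among the remaining nodes above a certain weight, and the others follow in uniform order. If this first node can be light, then it can also be any remaining heavy node. So, for $r\le4$, any $r$ given light nodes precede all remaining heavy nodes with probability $O(m^{-r})$.

The event requires one of three things:

- two medium nodes;
- one medium node, together with small nodes of total weight at least $0.1/K$;
- small nodes of total weight at least $1/K$.

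In the last case, the fourth elementary symmetric function of the numbers $Kx_i$ is bounded below by a positive constant. Markov's inequality therefore gives
$$\varepsilon_0=O\big(m^{-2}+\nu/m+\nu^4\big)=o\big((m-h)/m\big).$$

Let $M$ be the set of heavy nodes. By (4), $\mathbb EN_M\ge(h+1-\varepsilon_0)/s$. By convexity, $\Phi_h(t)\ge\psi(h+1)-\psi(h+1-t)$. Lemma 1 and (10) now give
$$\mathbb E[D]\ge\mathcal E\Big(\frac{h+1}s\Big)-O\Big(\frac{\varepsilon_0}{sm}\Big)\ge\mathcal E(k)+\frac{(1-o(1))(m-h)}{2s^3k^2}.$$
This is a contradiction. ∎

### F. Proof of Proposition 4

Add empty nodes so that $n=sK-2$. Then $u\ge T/n$, and Lemma 3 gives
$$(1-o(1))/K\le u\le(1+o(1))/k,\qquad \Omega\le(1+o(1))/k .$$
When all blocks are complete, let $\Delta=1-\delta-x(Q)$ be the sum of their overshoots. A node of a block is *critical* if the block loses without it. Given the complete blocks as sets, each pivot is uniform among the critical nodes of its block.

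**Lemma 5.** *More than $sk$ nodes have weight at least $3u/4$.*

*Proof.* Suppose not. Let $M$ consist of the $sk$ heaviest nodes, and let $\Lambda$ consist of the other $s-2$. Lemma 4(ii) gives $x(\Lambda)=O(u)$ and $x(\Lambda)<1$. We show that
$$\mathbb P(V\cap M=\emptyset)\le G:=\mathbb E\,(|V\cap M|-1)_+ .\tag{15}$$
This suffices. By (4) it gives $\mathbb EN_M\ge k+1/s$, and $\Phi_{sk}(k+1/s)=\mathcal E(k)$.

Suppose that $V\cap M=\emptyset$. Every winning set meets $M$, so all blocks are complete. The overlap lies in a maximal run of nodes of $\Lambda$, flanked by a node of $M\cap B_a$ and a node of $M\cap Q$. Let $p_r$ be the probability that this happens with a run of length $r$. Note that $\Delta<x(V)=O(u)$.

Call a block $B_t$ with $t<a$ *usable* if its deficit is at least $0.8u$, it has at most $K\sqrt s$ nodes, and it has at most $\sqrt s$ nodes of $\Lambda$. All but $O(\sqrt s)$ blocks satisfy the last two conditions and have overshoot below $0.1u$. In such a block every typical node is critical, and a typical pivot makes the block usable.

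There are at least $(1-o(1))sk$ typical nodes, and each block, as well as $Q$, holds $O(K)$ of them. So, given the blocks as sets, the expected number of nodes in usable blocks is at least $(1-o(1))sk$.

Remove the $r$ nodes of the run. Reinsert them one at a time, each immediately before an original node of a usable block. Stop using a block once it has received weight above $0.05u$; this withdraws $O(1)$ blocks. The pivots of $B_1,\dots,B_{a-1}$ do not change. By Jensen's inequality, the average number of resulting permutations is at least $((1-o(1))sk)^r$.

In each resulting permutation, the two flanking nodes are adjacent and both lie in the overlap. A permutation has at most $(|V\cap M|-1)_+$ such pairs. The permutation and the pair determine the original up to $s^r$ choices. Hence
$$p_r\le\Big(\frac{1+o(1)}k\Big)^rG,\qquad \sum_{r\ge2}p_r\le\big(\tfrac12+o(1)\big)G .$$

For $r=1$ there are fewer choices. Let $f$ be the moved node and put $P=B_a\setminus\{f\}$. Since $Q\cup\{f\}$ wins, $x_f>\Delta$. So $1-x(P)$ exceeds the original overshoot of each $B_t$ with $t<a$. After the move, the receiving block is the only one with overshoot at least $1-x(P)$. This leaves at most $\sqrt s+1$ choices for $f$. Thus $p_1\le O(s^{-1/2})\,G$, and (15) follows. ∎

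Put $\varepsilon=\mathbb E|V|-1$. Call a block *short* if it has at most $k$ nodes. Call it *clean* if it has more than $k$ nodes, all of weight greater than $\Delta$. Let $X_{\rm s}$ and $X_{\rm c}$ count these blocks, and set both to zero if $Q=\emptyset$.

**Lemma 6.** $k\varepsilon\ge\mathbb E[X_{\rm s}X_{\rm c}]/a$.

*Proof.* Complete blocks may be permuted freely. It therefore suffices to show that $k\varepsilon\ge(a-1)\,\mathbb P(\mathcal B)$, where $\mathcal B$ is the event that $Q\ne\emptyset$, $B_1$ is short and $B_a$ is clean.

Fix the ordered lists $B_2,\dots,B_{a-1},Q$ of a permutation in $\mathcal B$. They determine $\Delta$ and the set $A=B_1\cup B_a$, which has weight at most $2+\Delta$. List $A$ as $B_1$ followed by $B_a$, and slide a window of $k$ consecutive nodes through $|B_1|\le k$ steps.

The first window wins. The last one is a proper subset of the clean block $B_a$, so it loses. At some step, therefore, the window changes from winning to losing, and the entering node has weight above $\Delta$.

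Among all orderings of $A$, this event occurs equally often at each step. By rearranging the $k+1$ nodes involved, it occurs as often as the following event: the first $k$ nodes lose, the first node has weight above $\Delta$, and nodes $2,\dots,k+1$ win. In such an ordering the first block $B'$ has overshoot above $\Delta$, so $P=A\setminus B'$ loses. Thus the number of these orderings is at least $1/k$ times the number of permutations in $\mathcal B$ with the fixed lists.

For each such ordering, insert $B'$ in any of the $a-1$ positions among $B_2,\dots,B_{a-1}$, and append $P$ and $Q$. Both $P$ and $Q$ lose, so the cut between them separates two nodes of the new overlap.

The new permutation and this cut determine all our choices. Indeed, $Q$ determines $\Delta$, and $B'$ is the only one of the first $a-1$ blocks with overshoot above $\Delta$. A permutation has only $|V|-1$ cuts inside its overlap, and the lemma follows. ∎

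We now prove the proposition. Put $Z=N-K$. By (4), $\varepsilon':=s\,\mathbb EZ+1\ge\varepsilon$. We have $\mathbb E[D]=\mathbb E[H_n-H_{n-N}]$, and the second differences of $j\mapsto H_n-H_{n-j}$ are at least $n^{-2}$. Comparing with the chord through $j=k$ and $j=K$ gives
$$\mathbb E[D]\ge\mathcal E(K)+\frac{\varepsilon'}{s^2K}+\frac{\mathbb E[Z(Z+1)]}{2s^2K^2}.$$
By (10), $\mathcal E(k)-\mathcal E(K)=(1+o(1))/(2s^2kK)$. Hence
$$2K\varepsilon'+\mathbb E[Z(Z+1)]\le K/k+o(1).\tag{16}$$
In particular $K\varepsilon\le\frac34+o(1)$, $\mathbb EZ\to0$ and $\mathbb EZ^2=O(1)$.

Call a permutation *tight* if $|V|=1$ and $Q\ne\emptyset$. Since $N\ge2$ w.h.p., this has probability at least $1-\varepsilon-o(1)$. In a tight permutation, $\Delta=Y^*-\delta<Y^*$.

Let $M=\{i:x_i\ge3u/4\}$, $h=|M|$ and $l=n-h$. By Lemma 5, $h>sk$ and $l<s$. For fixed $\alpha\in(0,1)$, choose $y_\alpha$ with $\mathbb P(Y\le y_\alpha)\ge\alpha$ and $\mathbb P(Y\ge y_\alpha)\ge1-\alpha$. Put $M_\alpha=\{i\in M:x_i\ge y_\alpha\}$. By Lemma 4(i), $|M\setminus M_\alpha|=O(1)$. Below, $c$ denotes positive constants.

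**Case 1: $\mathbb P(N=K)\to1$.** With probability at least $c$, we have $S\subseteq M$, $N=K$ and $Y>3u/4$. Moving any node from outside $M$ to any of the $K$ positions before the pivot then gives $N=K+1$. Each result arises from at most $n$ permutations. So $\mathbb P(N=K+1)\ge cKl/n$, and therefore $l=o(s)$.

By (6), w.h.p. $S\subseteq M_{4/5}$. Hence, w.h.p., all but $o(s)$ of the complete blocks have $K$ nodes and lie in $M_{4/5}$.

Consider the event that the permutation is tight, $|S^*|=K$ and $Y^*\le y_{4/5}$. On this event those blocks are clean. The $a$ blocks contain $aK-1$ nodes in total, so at least one block is short. Lemma 6 gives $k\varepsilon\ge\frac45-\varepsilon-o(1)$. Thus $K\varepsilon\ge\frac45-o(1)$, which contradicts (16).

**Case 2: $\mathbb P(N\ne K)\ge c$.** The moment bounds on $Z$ give $\mathbb P(N\le k)\ge c$. We use two observations.

First, the initial $\lfloor a/3\rfloor$ blocks are always complete and disjoint from $S^*$. Any two among these blocks and $S^*$ have the joint law of $(S,S^*)$. Let $X$ count those initial blocks that have a given property, of probability at least $c/s$. Truncating at $p_0$ and using (9), we get
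$$\mathrm{Var}\,X=O(\mathbb EX),\qquad \mathrm{Cov}\big(X,\mathbf 1\{Y^*\le y_\alpha\}\big)=o(\mathbb EX).\tag{17}$$
In particular, w.h.p. at least $cs$ blocks are short.

Second, let $g_\alpha$ be the probability that a uniform $k$-subset of $M_\alpha$ loses. Then
$$\mathbb P(S\subseteq M_\alpha,\ N>k)\ge c\,g_\alpha.\tag{18}$$
Indeed, condition on the first $k$ nodes of $M_\alpha$ losing. The nodes of $M_\alpha$ have total weight $(1-o(1))T$, so with probability at least $1/2$ they win by time $O(1/s)$. With probability at least $c$, none of the $O(s)$ other nodes is contacted by then.

Suppose that $g_{3/4}\ge c$. By (17) and (18), w.h.p. at least $cs$ blocks lie in $M_{3/4}$ and have more than $k$ nodes. With probability at least $\frac12-o(1)$, the permutation is tight and $Y^*\le y_{3/4}$, which makes these blocks clean. Lemma 6 then gives $k\varepsilon\ge cs$, contradicting (16).

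Hence $g_{3/4}\to0$, and so $N_M\le k$ w.h.p. The variable $(N_M-k)_+\le(Z+1)_+$ has bounded second moment, and (4) gives $\mathbb EN_M\ge h/s>k$. It follows that $h=sk+o(s)$ and that $N_M=k$ w.h.p.

The pivot lies in $M$ w.h.p. So w.h.p. $Z+1$ equals the number $J$ of nodes outside $M$ that precede the $k$th node of $M$. This variable has bounded third moment, and
$$\mathbb E[J(J-1)]=\frac{l(l-1)\,k(k+1)}{(h+1)(h+2)}=\frac Kk+o(1).$$
Therefore (16) forces
$$K\varepsilon\to0.\tag{19}$$
All typical nodes lie in $M$, so $u\ge(1-o(1))T/h=(1-o(1))/k$. Hence $\Omega\le(1+o(1))u$.

Finally, take $\alpha=1/32$. For $f\in M\setminus M_\alpha$, Cauchy–Schwarz gives $s\,\mathbb E[L;\,Y>x_f]\ge\frac34-o(1)$. By Lemma 4(i), two such nodes would give $\Omega\ge(\frac98-o(1))u$. So there is at most one, and $|M_\alpha|\ge sk$. Since $T<s$, one of any $s$ disjoint $k$-subsets loses. Thus $g_\alpha\ge1/s$.

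Let $X$ count the initial blocks that lie in $M_\alpha$ and have more than $k$ nodes. By (17) and (18),
$$\mathbb EX\ge c,\qquad \mathbb EX^2=O\big((\mathbb EX)^2\big),\qquad \mathbb E[X;\,Y^*\le y_\alpha]\ge(\alpha-o(1))\,\mathbb EX .$$
By (19), w.h.p. the permutation is tight, and w.h.p. it has at least $cs$ short blocks. By Cauchy–Schwarz, restricting to these events costs only $o(\mathbb EX)$ in the last estimate. On what remains, the blocks counted by $X$ are clean. Lemma 6 gives $k\varepsilon\ge c$, contradicting (19).

This proves Proposition 4, and with it Theorem 1. ∎

## References

[1] D. Leong, A. G. Dimakis, and T. Ho, "Distributed storage allocations for optimal delay," arXiv:1106.2581, 2011.

[2] D. Leong, A. G. Dimakis, and T. Ho, "Distributed storage allocations," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[3] N. Alon, P. Frankl, H. Huang, V. Rödl, A. Ruciński, and B. Sudakov, "Large matchings in uniform hypergraphs and the conjectures of Erdős and Samuels," *J. Combin. Theory Ser. A*, vol. 119, 2012.

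[4] Z. Ling, "On Samuels' conjecture," arXiv:2608.18392, 2026.

[5] S. Müller and S. Šebek, "Weighted-threshold coupon collection," arXiv:2607.08551, 2026.

[6] D. J. Kleitman, "Maximal number of subsets of a finite set no $k$ of which are pairwise disjoint," *J. Combin. Theory*, vol. 5, 1968.

[7] P. Frankl and A. Kupavskii, "Families with no $s$ pairwise disjoint sets," *J. London Math. Soc.*, vol. 95, 2017.

[8] P. Frankl, "Extremal set theory for the binomial norm," arXiv:1904.10292, 2019.

[9] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.

[10] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[11] G. O. H. Katona, "A simple proof of the Erdős–Chao Ko–Rado theorem," *J. Combin. Theory Ser. B*, vol. 13, 1972.

[12] L. S. Shapley and M. Shubik, "A method for evaluating the distribution of power in a committee system," *Amer. Polit. Sci. Rev.*, vol. 48, 1954.

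[13] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.
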